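# AN EXPONENTIAL LOWER BOUND FOR IMPLICIT GRIDS WITH DANTZIG PRICING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The implicit grid method of Kamesam and Meyer applies the simplex method to a piecewise-linear approximation of a convex network problem, and generates a segment only when the flow reaches it. It is shown that a nearly optimal starting flow does not make this cheap. With a common grid size, Dantzig's pricing rule and a suitable starting basis, there are quadratic networks with $n$ arcs on which one subproblem takes $2^{\Omega(n)}$ nondegenerate pivots, however ties are broken. Yet the optimum is within five segments of the start on every arc, and on a fixed grid of ten segments the same rule needs only $O(n^2\log n)$ nondegenerate pivots. For a common grid containing the bounds, the example is best possible up to a logarithmic factor in the exponent.

## 1. Introduction

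Consider the problem

$$\min\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad Ax=b,\ \ \ell\le x\le u, \tag{1.1}$$

where $A$ is the incidence matrix of a connected network and the $f_i$ are continuous and convex.

[Kamesam and Meyer 82] compares two ways of linearizing (1.1). A *fixed grid* allows a given number of segments on each side of the current flow. An *implicit grid* (their Algorithm 6.5) covers all of $[\ell,u]$, but its segments are generated during pivoting, and its size is multiplied by $\alpha$ after each subproblem. The implicit grid was the faster in their tests, and with $\alpha=1/4$ the flows moved only two or three segments per subproblem.

The natural explanation is that each subproblem starts close to its optimum. We show that closeness gives no polynomial guarantee when the entering variable is chosen by Dantzig's rule. The flow can travel exponentially many segments away from a nearby optimum before it returns (Theorem 6.2), whereas a fixed grid of adequate width always needs only polynomially many nondegenerate pivots.

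We also bound how bad the implicit grid can be. On a common grid containing the bounds, Dantzig's rule makes at most $D\,n^{O(n)}$ nondegenerate pivots from a start $D$ segments from an optimum, for all convex costs (Theorem 7.1).

## 2. Review of Previous Work

Implicit grids of a common size appear in [Jensen and Barnes 80]. [Hochbaum and Shanthikumar 90] proves that the optima of successive approximations are close, and obtains a polynomial algorithm by confining each subproblem to a box. On the dual side no box is needed: the number of steepest descent steps on the node potentials is proportional to the initial distance from an optimum [Murota and Shioura 14].

[Zadeh 73] shows that the network simplex method with Dantzig's rule can be exponential, but in those examples exponentially many units of flow separate the start from the optimum. For small capacities the rule has polynomial bounds [Orlin 85], [Kitahara and Mizuno 13]. These results leave open the case that arises for implicit grids, where the start is close to the optimum but the range is large. We know of no earlier superpolynomial example for Dantzig's rule in this case.

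The idea of attaching gadgets to control the order in which Dantzig's rule acts is taken from [Fearnley and Savani 15] and [Disser and Mosis 23]. Their gadgets rescale reduced costs by means of probabilities, which a pure network does not permit. Ours must also keep control when the rule is applied afresh at every grid point.

## 3. Pivoting on an Implicit Grid

We assume throughout that all arcs have the same grid size and that the bounds are grid points. Within a subproblem, units are chosen so that the grid points are the integers.

A *basis* is a spanning tree together with, for each tree arc, a segment containing its flow. A *candidate* is a nontree arc with a direction in which it can move. Its *gain* is minus the unit cost of its fundamental cycle, computed from its adjacent segment and the segments of the tree arcs. *Dantzig's rule* enters a candidate of largest positive gain.

An arc of the cycle *blocks* if it is at the forward end of its segment. If a tree arc blocks, the pivot is degenerate and a blocking arc leaves. Otherwise one unit is sent round the cycle, and any of its arcs, including the entering one, may leave. Our results hold for every way of making these choices.

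When the costs are linear, an *ordinary pivot* sends flow round a cycle $Z$ until some arc is *saturated*, that is, at the bound toward which $Z$ moves it. A saturated arc then leaves. On an implicit grid, Dantzig's rule may abandon $Z$ at any grid point on the way. The following condition prevents this.

Call a candidate $h$ with cycle $Z$ and gain $\Delta>0$ *stable* if every other candidate either

* has negative gain, or
* has gain less than $\Delta$ and a cycle that traverses no unsaturated arc of $Z$ against the direction of $Z$.

**3.1 Lemma:** Let the costs be linear and let $h$ be stable. Then Dantzig's rule on the implicit grid carries out an ordinary pivot on $h$, making one nondegenerate pivot for each unit sent. At every step the candidate of largest gain is unique.

**Proof:** Let $T$ be the initial tree. The rule enters $h$. Suppose that an unsaturated arc $e$ of $Z$ has just left, so that the tree is $T+h-e$. The forward direction of $e$ has cycle $Z$ and gain $\Delta$, and its backward direction has gain $-\Delta$.

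Another candidate, of gain $\gamma$ in $T$, now has gain $\gamma+\Delta$ if its cycle in $T$ traverses $e$ against $Z$. Otherwise its gain is $\gamma$ or $\gamma-\Delta$. By stability its gain is less than $\Delta$ in each case, so $e$ re-enters with its next segment.

Each degenerate pivot of this kind reduces the number of blocking arcs. Flow therefore keeps moving round $Z$ until a saturated arc leaves. ▲

## 4. Fixed Grids

In Algorithm 6.5, let $1/\alpha$ be an integer and let the bounds lie on the initial grid. The assumptions of Section 3 then hold in every iteration. Write $x^{*j}$ for the $j$th iterate and $\lambda^j$ for the $j$th grid size. The next result is the proximity argument of [Hochbaum and Shanthikumar 90].

**4.1 Proposition:** For $j\ge2$, the $j$th subproblem has an optimal grid flow within $n/\alpha$ segments of $x^{*j-1}$ on every arc.

**Proof:** Put $x=x^{*j-1}$ and $\kappa=1/\alpha$, and let $x'$ be an optimal grid flow nearest to $x$ in the 1-norm. Write $x'-x$ as a conformal sum of at most $n$ cycles. If one of them, $z$, had multiplicity at least $\kappa$, convexity would give

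$$f(x')-f(x'-\kappa z)\ \ge\ f(x+\kappa z)-f(x)\ \ge\ 0.$$

Then $x'-\kappa z$ would be a nearer optimum. ▲

[Kitahara and Mizuno 13] considers a solvable linear program in standard form with $M$ equations and $N$ variables, in which the positive entries of all basic feasible solutions lie in $[\mu,\nu]$. It proves that Dantzig's rule generates at most $N\lceil (M\nu/\mu)\log(M\nu/\mu)\rceil$ distinct solutions.

A fixed grid with $2s$ segments per arc has $M,N=O(sn)$ and $\mu=\nu=1$, so it takes

$$O(s^2n^2\log(sn)) \tag{4.2}$$

nondegenerate pivots. By Proposition 4.1, the width $s=n/\alpha$ suffices for all $j\ge 2$.

## 5. A Network That Doubles a Circulation

We first find a sequence of ordinary pivots that leads far from the optimum. Section 6 makes Dantzig's rule follow it.

Take a linear network with integer data, and a starting tree $T_0$ whose nontree arcs are at bounds. A *script with constant $J$* is a sequence of ordinary pivots with entering arcs $h_1,\dots,h_N$, gains $\Delta_1,\dots,\Delta_N$ and resulting trees $T_1,\dots,T_N$. The cycles and step lengths must not depend on how ties for the leaving arc are resolved, and every resolution must satisfy the following conditions.

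**(S1)** $\Delta_1>\dots>\Delta_N>0$.

**(S2)** At each of $T_0,\dots,T_{N-1}$, a candidate that will next enter as $h_t$ has gain at most $J\Delta_t$. A candidate that will never enter again has negative gain.

**(S3)** Before pivot $t$, the arc $h_t$ has been unmoved and outside the tree either (i) since the start, or (ii) since the first pivot that brought it to its upper bound $U$. In case (ii) it was the only arc that could leave at that pivot, and its flow before that pivot was never more than $U-2$.

### The network

There are generations $s=0,\dots,k$, each with nodes $v_1,\dots,v_4$. Put $X=X_s=2^{s+1}+1$ and $\omega_s=729^{k-s}$. Generation $s$ has the following arcs, except that $\bar e_2$ is omitted when $s=0$.

| arc | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $\bar e_2$ | $\bar e_4$ |
|---|---|---|---|---|---|---|
| tail, head | $v_1v_2$ | $v_2v_3$ | $v_3v_4$ | $v_4v_1$ | $v_2v_3$ | $v_4v_1$ |
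| cost$/\omega_s$ | 81 | 3 | 27 | 1 | 6561 | 243 |
| upper bound | | $X+1$ | | $X$ | | |

A prime denotes the next generation, so $X'=2X-1$. For $s<k$ there are four *links* of cost zero:

$$l_1=v_1v_1',\qquad l_2=v_3'v_2,\qquad l_3=v_3v_1',\qquad l_4=v_3'v_4 .$$

All supplies and lower bounds are zero. Here and in Section 6, unspecified bounds are $\pm2^{k+3}$ and are never reached. The zero flow is the unique optimum, since the links contain no directed cycle.

### The pivots

At the start of *round $s$*, generation $s$ carries the flows

$$e_1=e_2=e_3=X+1,\qquad e_4=X,\qquad \bar e_4=1,$$

and all other flows are zero. The tree contains $e_1,e_3,\bar e_4$ of generation $s$ and $e_1,e_2,e_3$ of each later generation. It also contains $l_3$ for generations $s,\dots,k-1$.

For $s<k$ the round has eight pivots.

| | enters | flow rises on | flow falls on | step | leaves | gain$/\omega_{s+1}$ |
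|---|---|---|---|---|---|---|
| 1 | $l_2$ | $l_2,l_3,e_1',e_2'$ | $e_1,\bar e_4,e_3$ | 1 | $\bar e_4$ | 255795 |
| 2 | $l_1$ | $l_1,l_2,e_1',e_2'$ | $e_1$ | $X$ | $e_1$ | 58965 |
| 3 | $l_4$ | $l_3,l_4,e_1',e_2'$ | $e_3$ | $X-1$ | $e_2'$ | 19599 |
| 4 | $\bar e_2'$ | $l_3,l_4,e_1',\bar e_2'$ | $e_3$ | 1 | $e_3$ | 13041 |
| 5 | $e_2$ | | $l_2,e_2,l_3,e_1',\bar e_2'$ | 1 | $\bar e_2'$ | 8829 |
| 6 | $e_4'$ | $e_3',e_4'$ | $l_2,e_2,l_3$ | $X$ | $l_2$, $e_2$ or $l_3$ | 2159 |
| 7 | $e_4$ | $e_3',e_4'$ | $l_4,e_4,l_1$ | $X-1$ | $e_4'$ | 701 |
| 8 | $\bar e_4'$ | $e_3',\bar e_4'$ | $l_4,e_4,l_1$ | 1 | $l_4$, $e_4$ or $l_1$ | 459 |

The round ends with $e_1'=e_2'=e_3'=2X$, $e_4'=2X-1$ and $\bar e_4'=1$, which is the starting state of round $s+1$. In effect, the old circulation has been wound twice round the new cycle.

Round $k$ has two pivots. First $e_2$ enters with gain 354 and $\bar e_4$ leaves. Then $e_4$ enters with gain 112 and the flow becomes zero.

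We take the state *after pivot 1 of round 0* as the start. There $e_2=4$, and every other flow is at most 3.

**5.1 Lemma:** These $8k+1$ pivots form a script with $J=3^{15}$.

**Proof:** (S1) follows from the table, since round $s+1$ begins with gain at most $354\,\omega_{s+1}$.

Case (ii) of (S3) concerns the arcs that leave at pivots 3 and 7. These pivots have no ties and have step $X-1\ge2$, and the flows on the two arcs have not decreased earlier. All other entering arcs fall under case (i).

For (S2), note that pivots 6 and 8 each break one of the paths $l_2e_2l_3$ and $l_4e_4l_1$. The nodes of a finished generation are thus left hanging from the next one. Consequently, during round $s$ the tree connects the nodes of generations $\ge r$ among themselves whenever $r\le s$. The same holds for $r\ge s+2$, where the tree is untouched.

It follows that a candidate that next enters in round $r$ has its cycle in generations $\ge r-1$. The costs there sum to less than $\frac32\cdot3^{14}\omega_r$, and every gain in round $r$ exceeds $\omega_r/2$. This proves the first part of (S2).

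The nonzero costs are distinct powers of 3. They decrease in the order

$$\bar e_4,\ e_1,\ e_3,\ \bar e_2',\ e_2,\ e_4,\ \bar e_4',\ \dots$$

in which the arcs are emptied. Consider a candidate that left for the last time in round $r$. Its cycle lies in generations $\ge r$ and raises the flow on an emptied arc. That arc is the candidate itself or, for a link, the arc $e_2$ or $e_4$ on the same broken path.

No costlier arc lies on this cycle. Indeed, the costlier arcs of these generations are outside the tree, with one possible exception. If the candidate is on $l_4e_4l_1$, then $e_2$ may be in the tree, but it lies on a dead end of the other broken path. A power of 3 exceeds the sum of all smaller ones, so the gain is negative. ▲

## 6. Steering the Pricing Rule

Dantzig's rule would cancel the circulation above instead of doubling it. We hide the unwanted candidates by means of two kinds of two-terminal *cells*. The *slope* of a cell is the signed cost of the tree path between its terminals.

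A **switch** of size $\tau$ consists of two parallel arcs.

* The arc $p$ has cost $\tau$ and bounds $[-1,0]$. It starts in the tree with flow 0.
* The arc $q$ has cost 0. It starts outside the tree, and its starting flow is its lower bound.

The slope is $\tau$, and $q$ has gain $\tau$. An ordinary pivot on $q$ moves one unit and removes $p$ from the tree. The switch is then *spent*: its slope is 0 and its only candidate has negative gain.

A switch hides an arc that has not yet moved. Hiding an arc that has already carried a large flow requires a cell that sets itself as the arc fills.

A **latch** of size $\tau$, for an arc with upper bound $U$, has two parallel branches.

* The first is an arc $g$ with cost 0 and upper bound $U-1$.
* The second is an arc $a$ with cost $-\tau$ and bounds $[0,2]$, followed by a switch $(p,q)$ of size $\tau+\delta$, where $\delta>0$ is small.

The latch starts *idle*, with no flow on the second branch. It passes through the following states.

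| state | tree arcs | slope | internal candidates and their gains |
|---|---|---|---|
| idle | $g,p$ | $0$ | $a\uparrow$: $-\delta$; $\ q\uparrow$: $\tau+\delta$ |
| half armed | $a,p$ | $\delta$ | $g\downarrow$: $-\delta$; $\ q\uparrow$: $\tau+\delta$ |
| armed | $a,q$ | $-\tau$ | $g\downarrow$: $\tau$; $\ p\downarrow$: $\tau+\delta$ |
| spent | $g,q$ | $0$ | $a\downarrow$: $-\tau$; $\ p\uparrow$: $-\tau-\delta$ |

The second branch is the cheaper but at first looks the dearer, so it fills last. Once the latch is armed, reducing the flow appears to cost $\tau$.

Given a script with constant $J\ge2$, put $\delta=1/(4J)$. For each $t$, insert in series with $h_t$ the $J$ *cells of step $t$*, of sizes

$$\tau=\Delta_t+2i\delta,\qquad i=1,\dots,J.$$

In case (i) of (S3) they are switches, oriented in the direction in which $h_t$ enters. In case (ii) they are latches, oriented like the arc. Each original arc thus becomes a *chain*, made of the original *main arc* and its cells. The starting flow passes through switches on $q$ and through latches on $g$.

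**6.1 Lemma:** On the enlarged network, Dantzig's rule makes a sequence of stable ordinary pivots in which the main arcs take all the successive flows of the script.

**Proof:** See Appendix.

**6.2 Theorem:** For every $k\ge1$ there are a network with $O(k)$ arcs, a starting flow and a starting basis for which the following hold.

(a) There are bounds and strictly convex quadratic costs, with $O(k)$-bit data, such that the unit-grid subproblem has a unique optimum, within five segments of the start on every arc. Under Dantzig's rule the implicit grid method makes more than $2^k$ nondegenerate pivots and generates more than $2^k$ distinct segments, however ties are broken.

(b) For every $j\ge1$ there are bounds and smooth, strongly convex costs such that the same occurs in iteration $j$ of Algorithm 6.5 with $\alpha=1/4$, when that iteration is started from the given basis.

**Proof:** Enlarge the network of Section 5. It has $O(k)$ arcs because $J$ is constant.

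Every arc of nonzero cost can be put at its cheaper bound simultaneously. To do so, put zero flow on the main arcs, $p=-1$ and $q=1$ in the switches, and $(g,a,p,q)=(-2,2,-1,3)$ in the latches. This flow is the unique optimum, and it differs from the start by at most 5 on every arc.

By Lemmas 3.1, 5.1 and 6.1, the flow on $e_1$ of generation $k$ rises above $2^{k+1}$, one unit at a time.

All costs are multiples of $\delta$, so each entering choice wins by a margin of at least $\delta$. Let $x^0$ be the start, and add $\varepsilon(x_i-x_i^0)^2$ to each cost. For a small enough $\varepsilon=2^{-O(k)}$, this changes neither the choices nor the optimal grid flow. This proves (a).

For (b), take $\lambda^0=4^j$ and $x^{*0}=x^0$, and return to the linear costs. Widen the bounds to points of the initial grid, and charge a large penalty per unit of violation of the old bounds. No segment outside the old bounds then has positive gain, so the run on the unit grid is unchanged.

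A grid flow of an earlier iteration differs from $x^0$ by multiples of 4. If it violates an old bound, it is worse than $x^0$. Within the old bounds, the only arc of nonzero cost with four units of room in its cheaper direction is $e_2$ of generation 0. Its flow equals $e_1+l_2=3+1$, and neither term can fall by 4. Hence $x^0$ is optimal in all earlier iterations.

Adding a small quadratic term as above makes $x^0$ the unique optimum of those iterations. Convolving each cost with a sufficiently narrow smooth kernel preserves strong convexity and the finitely many strict inequalities used. ▲

The costs in (b) satisfy the hypotheses of the linear convergence result, Theorem 6.7, of [Kamesam and Meyer 82]. By (4.2), a fixed grid of ten segments reaches the same optimum with $O(n^2\log n)$ nondegenerate pivots.

Section 6.8 of that paper also tests giving priority to the next segment of the arc that has just left. This does not help here, since by the proof of Lemma 3.1 Dantzig's rule already makes that choice.

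## 7. An Upper Bound for Implicit Grids

**7.1 Theorem:** Under the assumptions of Section 3, let the costs be convex and let the start be within $D$ segments of an optimal grid flow on every arc. From any basis, Dantzig's rule makes at most $D(n^2+1)^{2n}$ nondegenerate pivots.

**Proof:** See Appendix.

**7.2 Corollary:** Let Algorithm 6.5 be run under the assumptions of Section 4, with Dantzig's rule and a leaving rule that prevents cycling. For arbitrary continuous convex costs, $\{x^{*j}\}$ converges to an optimal solution of (1.1), with error $O(\alpha^j)$.

**Proof:** By Proposition 4.1 and Theorem 7.1, for $j\ge2$,

$$\|x^{*j}-x^{*j-1}\|_\infty\le(n/\alpha)(n^2+1)^{2n}\lambda^j .$$

These bounds form a geometric series. The limit is optimal because the approximations converge uniformly to $f$. ▲

## 8. Conclusions

With a common grid, $\alpha=1/4$ and Dantzig's rule, the worst-case number of nondegenerate pivots in an implicit grid iteration $j\ge2$ lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. It is bounded independently of the costs and of $j$, but no polynomial bound is possible. Restricting each subproblem to $4n$ segments on either side of its start brings the count down to $O(n^4\log n)$.

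The lower bound is asymptotic, and we have not tried to reduce the large constant $J$. It uses a chosen starting basis and exact Dantzig pricing, so it does not cover the partial pricing of the original experiments. It also relies on segments being traversed one at a time, since the linear example has only $O(n)$ ordinary pivots.

## Appendix

**Proof of Lemma 6.1:** The gains $\Delta_t$ are integers. Hence every positive internal gain of a cell of step $t$ exceeds $\Delta_t$ and, for $t>1$, is less than $\Delta_{t-1}-J\delta$. The intervals $[\tau,\tau+\delta]$ of different cells are disjoint.

We show by induction that the following state is reached before step $t$.

* The main arcs carry the script's flows. Those in the tree are the arcs of $T_{t-1}$, for some resolution of ties. The tree joins the terminals of every cell inside that cell.
* The cells of earlier steps are spent.
* The switches of steps $\ge t$ are in their starting state.
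* A latch of a step $\ge t$ is idle if its main arc has not yet reached $U$. Otherwise it is armed, with $(g,a,p,q)=(U-1,1,0,1)$.

By (S3), all cells of nonzero slope lie on chains whose main arc is outside the tree. The gain of a nontree main arc is therefore its gain in the script, minus the sizes of the cells for its next entry, if it has one. By (S2), all these gains are negative.

*Release.* The largest gains belong to the cells of step $t$, and the rule treats these cells in decreasing order of size. A switch is spent after one ordinary pivot. An armed latch takes two: first $p$ falls to $-1$ and stays outside the tree, then $g$ enters and $a$ leaves at 2.

These pivots are stable, for the following reasons.

* The cycles of other cells are disjoint from the pivot cycle.
* During the pivot on $p$, the cycle of $g$ shares only $q$ with the pivot cycle, and in the same direction.
* While one cell of step $t$ is unspent, $h_t$ has gain at most $\Delta_t-\tau<0$.
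* The gains of the other main arcs do not change.

*The main pivot.* Now $h_t$ has gain $\Delta_t$. Every other candidate of nonnegative gain is internal to a cell of a later step, so its gain is smaller. Its cycle lies on the chain of another nontree main arc, or in the second branch of an idle latch. In both cases it is disjoint from the cycle of $h_t$. Thus $h_t$ is stable.

No tree arc of a spent cell can reach a bound. In a spent switch $q$ stays at least one unit above its lower bound, and in a spent latch $g\le U-2$. By (S3), the arc $g$ of an idle latch reaches its bound only in the pivot that brings its main arc to $U$. Except in that case, the script's pivot is reproduced and the induction step is complete.

*Arming.* Suppose that pivot $t$ brings an arc $e$ with idle latches to $U$. Then $t<N$. The ordinary pivot stops one unit early, with the arcs $g$ of these latches as the only saturated arcs, and one of them leaves.

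Define a cycle $Z$ that follows the script's cycle and crosses each of these latches by one of the routes

$$(g),\qquad (a,p),\qquad (a,q).$$

Initially all routes are $(g)$. When $g$ leaves, the route in that latch becomes $(a,p)$. When $p$ leaves, it becomes $(a,q)$. After each change, the tree contains all of $Z$ except the newly required arc, $a$ or $q$. By the slopes in the table, this arc has gain at least $\Delta_t-J\delta$.

We check that it is stable.

* The chain of $e$ is broken. The other nontree main arcs therefore have their cycles determined by $T_t$, and their gains are negative by (S2), as above.
* In the latch where the chain is broken, the candidate $g\downarrow$ reverses a cycle of gain at least $\Delta_t-J\delta>0$, so its gain is negative. The same holds for $p\downarrow$ if $p$ has left.
* Every other candidate of nonnegative gain is internal to a cell of a later step, and has gain less than $\Delta_t-J\delta$. Its cycle meets $Z$ in only two cases. On a route $(a,q)$, the cycles of $g\downarrow$ and $p\downarrow$ share arcs with $Z$ in the same direction. On a route $(a,p)$, the cycle of $q\uparrow$ opposes $Z$ only on $p$, which is saturated.

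While some route is $(g)$ or $(a,p)$, the ordinary pivot has step zero and an arc $g$ or $p$ leaves. Hence all routes become $(a,q)$, in whatever order ties are broken. The next pivot sends one unit and saturates only the main arc $e$, which leaves. All its latches are now armed with the stated flows. ▲

**Proof of Theorem 7.1:** Let $\hat f$ be the piecewise-linear objective and $\hat x$ the given optimum, and put $y=x-\hat x$. Subtracting optimal potential differences from the slopes gives convex functions $F_i\ge0$ with $F_i(0)=0$ such that, on feasible flows,

$$\sum_i F_i(y_i)=\hat f(x)-\hat f(\hat x).$$

Let $y^t$ be the point after $t$ nondegenerate pivots, and let $E_t=\sum_iF_i(y_i^t)$. Then $\|y^t\|_\infty\le D+t$.

At each $t$ that is followed by another nondegenerate pivot, choose $i$ with $F_i(y_i^t)\ge E_t/n>0$. Call $i$, together with the sign $\sigma$ of $y_i^t$, the *leader* at $t$. Put

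$$\varphi(h)=F_i(\sigma h),\qquad h_t=|y_i^t|,\qquad w_t=\varphi(h_t)-\varphi(h_t-1)>0 .$$

A conformal decomposition of $-y^t$ contains a cycle through arc $i$. One unit on this cycle lowers the cost by at least $w_t$.

Let $\Delta$ be the largest gain at the basis where the next nondegenerate pivot is made. In that basis, a unit move of a nontree arc has reduced cost at least $-\Delta$. By convexity, a unit move of a tree arc has nonnegative reduced cost. Hence $w_t\le n\Delta$, that is,

$$E_t-E_{t+1}=\Delta\ge w_t/n. \tag{A.1}$$

Fix a leader, and let $t_0$ be the first time it leads. For $t\ge t_0$, let $H_t$ be the largest $h\in[0,h_{t_0}]$ with $\varphi(h)=E_t/n$. The sequence $H_t$ is nonincreasing.

Whenever this leader leads, $H_t\le h_t$, so all slopes of $\varphi$ below $H_t$ are at most $w_t$. By (A.1),

$$w_t\,(H_t-H_{t+1})\ \ge\ (E_t-E_{t+1})/n\ \ge\ w_t/n^2 .$$

The leader therefore leads at most $n^2h_{t_0}\le n^2(D+t_0)$ times.

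Order the leaders by first appearance, and let $L_r$ be the total number of times that the first $r$ of them lead. Leader $r+1$ first appears no later than time $L_r$, so

$$D+L_{r+1}\le(n^2+1)(D+L_r).$$

Since $L_0=0$ and there are at most $2n$ leaders, the bound follows. ▲
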